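# The Number of Adjoint Solves Needed for Regularized Linear Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularization by randomized singular value decomposition applies the adjoint operator as often as the forward one, and this number grows like a power of the inverse noise level $1/\delta$. We determine how many adjoint products are really needed. For polynomially decaying, square summable singular values and Hölder source conditions in the range of Tikhonov regularization, we find, up to constants, the minimax error of randomized algorithms with $k$ forward and $m\le k$ adjoint products, uniformly in $k$, $m$ and $\delta$. Without the adjoint there is no convergence. With a single adjoint product, polynomially many forward products give the optimal order. With as many forward products as the numerical rank, $\Theta(\log\log(1/\delta))$ adjoint products are necessary and sufficient, and we identify this number up to an additive constant.

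## 1 Introduction

We consider the linear inverse problem

$$Ax=b,\qquad b=Ax^\dagger+e,\qquad \|e\|\le\delta, \tag{1.1}$$

where the real matrix $A$ is accessible only through forward products $v\mapsto Av$ and adjoint products $y\mapsto A^*y$. The two often differ greatly in cost. Forward products need only the simulator, and random ones can be computed in parallel before the data arrive. Adjoint products need a second solver and, for evolution problems, often a stored trajectory.

Ito and Jin [14] combined regularization with the randomized singular value decomposition (RSVD) so that the approximation keeps the form $\tilde x=A^*\xi$. A low-rank model gives the dual variable $\xi$, and one adjoint product then gives $\tilde x$. Building the model, however, takes as many adjoint products as its rank. They left open how the rank, the noise level and the regularization parameter should be balanced for optimal complexity. Their construction suggests a sharper question: how many adjoint products does regularized inversion need, apart from the last one?

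We answer this question for $\sigma_j(A)\le j^{-a}$ with $a>1/2$, and $x^\dagger=(A^*A)^{\mu/2}w$ with $\|w\|\le1$ and $0<\mu\le2$. The source condition of [14] is $\mu=1$. The smallest worst-case error of a randomized algorithm with $k$ forward and $m\le k$ adjoint products is of the exact order

$$\delta^{\frac{\mu}{\mu+1}}+\frac{k^{-a\mu(1-\rho^m)}}{(1+(m-m_k)_+)^{\mu}},\qquad \rho=\frac{2a\mu}{2a\mu+1},\quad m_k\approx\frac{\ln\ln k}{\ln(1/\rho)}. \tag{1.2}$$

Thus each adjoint product closes the fraction $1-\rho$ of the remaining gap to the exponent $a\mu$ of a rank-$k$ truncated SVD. After $m_k$ products the gap is closed, and further ones give only an algebraic gain. The lower bound, which is the main part of the work, holds for all $a,\mu>0$ and allows every product to be chosen adaptively. For $\mu>2$ we attain it with $\lceil\mu/2\rceil$ times as many adjoint products.

We now compare with earlier work. The basic step of our algorithm is known. It is the dual random projection of Zhang et al. [23], equivalently the iterative Hessian sketch [19] applied to the dual problem [22]; see also [14, Appendix A]. At a fixed regularization parameter it converges linearly, which leads to $O(\log(1/\delta))$ adjoint products for a sketch of the size of the numerical rank. Lacotte and Pilanci [16] proved lower bounds for particular estimators of this kind. Warm starts along decreasing parameters are also classical [10]. What is new in the algorithm is the choice of these parameters, whose doubly logarithmic schedule resembles one used in bandit problems [4].

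On the side of lower bounds, Nemirovsky [17] treated deterministic methods for operator equations. Randomized lower bounds in terms of the condition number are given in [3, 7, 20]. Dereziński, Epperly and Meyer [7] also show that, without the transpose, solving a linear system takes a number of products proportional to the dimension. Adjoint-free computation is studied further in [2, 5, 12]. These works either add up both kinds of products or forbid the adjoint. To our knowledge, the tradeoff (1.2) was not known. Our proof uses the method of hidden random matrices [3, 7, 21], together with a multiscale Gaussian analogue of pointer chasing [18].

Section 2 fixes the model and collects facts on random matrices. Section 3 describes the algorithm, and Section 4 proves the two bounds. Section 5 draws the consequences for the complexity, and the appendix treats $\mu>2$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $P_V$ for the orthogonal projection onto $V$, and $P_V^\perp=I-P_V$. The letter $c$ stands for positive constants that depend only on $a$ and $\mu$.

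## 2 Preliminaries

### 2.1 The minimax error

Fix $a,\mu>0$ and $\delta\in[0,1]$. A problem (1.1), of any finite size, is *admissible* if

$$\sigma_j(A)\le j^{-a}\ \text{ for all }j,\qquad x^\dagger=(A^*A)^{\mu/2}w,\quad\|w\|\le1. \tag{2.1}$$

An algorithm is given $a,\mu,\delta,b$ and the size of $A$. It makes at most $k\ge1$ forward and $m$ adjoint products, in any order. Each query, and the output $\tilde x$, is an arbitrary measurable function of the given data, the earlier answers and a random seed. The minimax error is

$$\mathcal E(k,m,\delta)=\inf_{\text{algorithms}}\ \sup_{\text{admissible problems}}\mathbb E\|\tilde x-x^\dagger\|.$$

Put $s=a\mu$ and $\rho=2s/(2s+1)$. Let $m_k$ be the least integer $j\ge0$ with $\rho^j\ln k\le1$, and set

$$\psi(k,m)=k^{-s(1-\rho^m)}\,(1+(m-m_k)_+)^{-\mu}.$$

### 2.2 Random matrices

Let $\Omega$ be a standard Gaussian matrix with $p=\lceil k/2\rceil$ columns, and define

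$$M=AA^*,\qquad \tilde M=p^{-1}(A\Omega)(A\Omega)^*,$$

$$\eta(\alpha)=\|(M+\alpha I)^{-1/2}(\tilde M-M)(M+\alpha I)^{-1/2}\|.$$

The function $\eta$ is nonincreasing in $\alpha>0$.

**Lemma 2.1.** *Let $a>1/2$ and $\sigma_j(A)\le j^{-a}$. There is $c_0=c_0(a)\ge1$ such that, for each real $n\in[1,k]$, we have $\eta(n^{-2a})\le c_0\sqrt{n/k}$ with probability at least $1-e^{-n}$.*

*Proof.* By [15], the sample covariance $\hat Q$ of $p$ independent $N(0,Q)$ vectors with $\|Q\|\le1$ satisfies $\|\hat Q-Q\|\le c(\sqrt u+u)$, where $u=(\operatorname{tr}Q+t)/p$, with probability at least $1-e^{-t}$ for $t\ge1$. Take $t=n$ and $Q=M(M+n^{-2a}I)^{-1}$, and note that $\operatorname{tr}Q\le\sum_j\min\{1,(n/j)^{2a}\}\le cn$. ∎

The next lemma is the usual device for handling adaptive queries; cf. [3, 7, 21].

**Lemma 2.2.** *(i) Let a Gaussian vector with precision (inverse covariance) matrix $Q$ be observed through adaptively chosen linear functionals with common kernel $\mathcal N$. Its conditional law is Gaussian on a translate of $\mathcal N$, and its precision is the restriction of the form $Q$ to $\mathcal N$. In particular, if $Q\preceq\lambda I$, the conditional covariance is at least $\lambda^{-1}P_{\mathcal N}$.*

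*(ii) Let a Haar unitary matrix $O$ be observed through adaptive products with $O$ and $O^*$. Let $V$ be the complex span of the inputs of $O$ and the outputs of $O^*$. Conditionally on the observations, $O|_{V^\perp}$ is a uniformly distributed isometry onto $(OV)^\perp$.*

*Proof.* Given the past, the next query is fixed, so by induction it suffices to treat one fixed query. In (i), restrict the density to a hyperplane. In (ii), use the invariance of the Haar measure under the stabilizer of a vector. ∎

We also use the following standard facts. Part (i) follows from Gaussian concentration, (ii) from direct integration ($|\zeta_1|^2$ has the law $\mathrm{Beta}(1,n-1)$), and (iii) is in [8].

**Lemma 2.3.** *(i) A standard Gaussian matrix $G$ with both dimensions at most $n$ satisfies $\mathbb E\|G\|^2\le5n$ and $\mathbb P(\|G\|>3\sqrt n)\le e^{-n/2}$.*

*(ii) If $\zeta$ is uniform on the unit sphere of $\mathbb C^n$ and $n\ge9$, then*

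$$\mathbb E|\zeta^*Q\zeta|^2=\frac{|\operatorname{tr}Q|^2+\|Q\|_F^2}{n(n+1)},\qquad \mathbb E(1-|\zeta_1|)^{-4}\le32.$$

*(iii) A Haar unitary matrix $O$ of order $n$ satisfies $\mathbb E|\operatorname{tr}O^j|^2=\min(j,n)$ for $j\ge1$.*

## 3 Regularized linear inversion with few adjoint products

### 3.1 Tikhonov regularization in the dual variable

The Tikhonov solution is $A^*\xi_\alpha$, where $\xi_\alpha=(M+\alpha I)^{-1}b$. We measure dual errors in the norm

$$\|\xi\|_\alpha^2=\|A^*\xi\|^2+\alpha\|\xi\|^2.$$

The matrix $\tilde M$ requires no adjoint product, and $(\tilde M+\alpha I)^{-1}$ is available for all $\alpha$ from one SVD of $A\Omega$. The refinement step is

$$\xi^+=\xi+(\tilde M+\alpha I)^{-1}\big(b-(M+\alpha I)\xi\big). \tag{3.1}$$

Since $\xi^+-\xi_\alpha=(\tilde M+\alpha I)^{-1}(\tilde M-M)(\xi-\xi_\alpha)$, we have

$$\|\xi^+-\xi_\alpha\|_\alpha\le\tfrac43\eta(\alpha)\|\xi-\xi_\alpha\|_\alpha\qquad\text{if }\eta(\alpha)\le\tfrac14. \tag{3.2}$$

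For large $\alpha$ the sketch is heavily oversampled, and one step gains a power of $k$. We therefore lower $\alpha$ at every step, by as much as the gain of that step permits.

### 3.2 Choice of the parameters

Let $a>1/2$, $0<\mu\le2$ and $1\le m\le k$. Assume that $k$ is so large that $\kappa:=k/(4c_0)^2\ge1$ and $m_k\le k/4$. Put $m'=\min(m,\lfloor k/2\rfloor)$ and $J_1=\min(m,m_k)$. Let $J_2\ge0$ be the largest integer with $2^{J_2+2}-4\le m'-J_1$. With $\alpha_*=\delta^{2/(\mu+1)}$ and $n_j=\kappa^{1-\rho^j}$, define

$$\alpha_j=\max(n_j^{-2a},\alpha_*)\quad(0\le j\le J_1),\qquad \alpha_{J_1+i}=\max(4^{-i}\alpha_{J_1},\alpha_*)\quad(1\le i\le J_2).$$

**Algorithm 1.**

1. Compute $A\Omega$ and its SVD. Set $\xi^0=0$.
2. For $j=1,\dots,J_1$, obtain $\xi^j$ from $\xi^{j-1}$ by one step (3.1) with $\alpha=\alpha_j$.
3. For $i=1,\dots,J_2$, obtain $\xi^{J_1+i}$ from $\xi^{J_1+i-1}$ by $2^{i+1}$ conjugate gradient steps for $(M+\alpha_{J_1+i}I)\xi=b$, preconditioned by $\tilde M+\alpha_{J_1}I$.
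4. Return $\tilde x=A^*\xi^{J_1+J_2}$, rescaled to norm one if its norm is larger.

We store $A^*\xi$ and $M\xi$ along with $\xi$. Each step then costs one adjoint and one forward product, and line 4 costs none. The totals are at most $m'\le m$ and $p+m'\le k$.

**Remark 3.1.** The output lies in the range of $A^*$, as in [14]. A penalty $\|Lx\|^2$ with known invertible $L$ is covered by passing to $AL^{-1}$. Then (2.1) is imposed on $AL^{-1}$ and $Lx^\dagger$, and the error is $\|L(\tilde x-x^\dagger)\|$.

## 4 Error analysis

### 4.1 The upper bound

**Lemma 4.1.** *Let $\mu\le2$, $\alpha>0$ and $\alpha_*\le\alpha\le\beta$. For an admissible problem,*

$$\|\xi_\alpha-\xi_\beta\|_\alpha\le2\beta^{\mu/2},\qquad\|A^*\xi_\alpha-x^\dagger\|\le2\alpha^{\mu/2}.$$

*Proof.* We have $b=M^{(1+\mu)/2}w'+e$ with $\|w'\|\le1$, and

$$\|\xi_\alpha-\xi_\beta\|_\alpha=(\beta-\alpha)\|(M+\alpha I)^{-1/2}(M+\beta I)^{-1}b\|\le\sup_{\lambda\ge0}\frac{\beta\lambda^{\mu/2}}{\lambda+\beta}+\frac{\delta}{\sqrt\alpha}.$$

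The two terms are at most $\beta^{\mu/2}$ and $\alpha^{\mu/2}$. The second estimate follows in the same way from $A^*\xi_\alpha-x^\dagger=A^*(M+\alpha I)^{-1}e-\alpha(A^*A+\alpha I)^{-1}x^\dagger$. ∎

**Theorem 4.1.** *Let $a>1/2$ and $0<\mu\le2$. For all $0\le m\le k$ and $\delta\in[0,1]$,*

$$\mathcal E(k,m,\delta)\le c\big(\delta^{\mu/(\mu+1)}+\psi(k,m)\big).$$

*Proof.* If $m=0$ or $k$ is bounded, the output $0$ suffices. Otherwise we use Algorithm 1. By Lemma 2.1 and the identity $s(1-\rho)=\rho/2$, outside an event of probability at most $m_k\exp(-\kappa^{1-\rho})$ we have

$$\eta(\alpha_j)\le\eta(n_j^{-2a})\le\tfrac14\kappa^{-\rho^j/2}=\tfrac14\Big(\frac{n_{j-1}}{n_j}\Big)^{s}\le\tfrac14\Big(\frac{\alpha_j}{\alpha_{j-1}}\Big)^{\mu/2},\quad1\le j\le J_1. \tag{4.1}$$

Assuming (4.1), we show by induction that

$$\|\xi^j-\xi_{\alpha_j}\|_{\alpha_j}\le2\alpha_j^{\mu/2}. \tag{4.2}$$

For $j=0$ this follows from $\alpha_0=1$ and $\|b\|\le2$. If it holds for $j-1$, then Lemma 4.1 gives $\|\xi^{j-1}-\xi_{\alpha_j}\|_{\alpha_j}\le4\alpha_{j-1}^{\mu/2}$. For $j\le J_1$, (3.2) and (4.1) now give (4.2).

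For $j=J_1+i$, the preconditioned matrix has condition number at most $\frac53 4^i$, since $\eta(\alpha_{J_1})\le\frac14$. The $2^{i+1}$ conjugate gradient steps therefore multiply the error in $\|\cdot\|_{\alpha_j}$ by at most $2\exp(-4\sqrt{3/5})<\frac18$. As $\alpha_{j-1}^{\mu/2}\le4\alpha_j^{\mu/2}$, (4.2) follows again.

Rescaling does not increase the error, because $\|x^\dagger\|\le1$. Hence (4.2) and Lemma 4.1 give

$$\|\tilde x-x^\dagger\|\le4\max\big\{\delta^{\mu/(\mu+1)},\ \kappa^{-s(1-\rho^{J_1})}2^{-\mu J_2}\big\}.$$

The second entry is at most $c\psi(k,m)$, since $\rho^{m_k}\ln k\le1$ and $2^{J_2}\ge c(1+(m-m_k)_+)$. On the exceptional event the error is at most $2$. Its probability decays faster than any power of $k$, whereas $\psi(k,m)\ge k^{-s}(1+k)^{-\mu}$. ∎

**Remark 4.1.** The exceptional event depends only on $A$ and $\Omega$. One sketch thus serves all data and all noise levels simultaneously.

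### 4.2 Reduction to a Gaussian experiment

We first show that, in high dimension, adaptive forward products tell no more than Gaussian samples and products with $AA^*$.

Let $C$ be a random invertible $n\times n$ matrix, $b$ a fixed vector, and $x=C^{-1}b$. In the *reduced experiment*, a possibly randomized observer receives $k$ independent $N(0,CC^*)$ vectors. It then chooses $y_1,\dots,y_m$ in turn, and sees $CC^*y_t$ before choosing $y_{t+1}$. Put $W=\operatorname{span}\{C^*y_t:t\le m\}$. For a constant $c_1\ge1$, let $\mathcal A$ be the event

$$\sigma_i(C)\le c_1i^{-a}\ \text{ for all }i,\qquad\|(C^*C)^{-\mu/2}x\|\le c_1.$$

**Lemma 4.2.** *If $\mathbb P(\mathcal A,\ \|P_W^\perp x\|\ge\tau)\ge\pi_0$ for every observer, then $\mathcal E(k,m,0)\ge\frac13(2c_1)^{-\mu-1}\pi_0\tau$.*

*Proof.* Divide $C$ by $2c_1$, divide $x$ and $\tau$ by $(2c_1)^{\mu+1}$, and rescale $b=Cx$ accordingly. Both constants in $\mathcal A$ become $\frac12$. Let $Z\in\mathbb R^{N\times n}$ be independent of $C$, with independent $N(0,1/N)$ entries, and set

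$$A=CZ^*,\qquad x^\dagger=A^\dagger b=Z(Z^*Z)^{-1}x.$$

Run any algorithm on $(A,b)$. At a given time, let $V$ be the span of its forward queries, $Y$ the matrix of its adjoint queries, and $W$ the range of $C^*Y$. Given $C$, the answers amount to knowing $P_VZ$ and $ZP_W$. By Lemma 2.2(i), the part $P_V^\perp ZP_W^\perp$ is still a fresh Gaussian matrix.

Put $T=CC^*$ and $S=TY(Y^*TY)^\dagger Y^*$, so that $CP_W=SC$. By linearity, it suffices to answer a unit forward query $v\perp V$, or an adjoint query $y$ with $C^*y\perp W$ (replace $y$ by $y-S^*y$). Conditionally on $C$ and the past, the answers are distributed as

$$SAv+N^{-1/2}(I-S)Cg\qquad\text{and}\qquad P_VA^*y+N^{-1/2}(y^*Ty)^{1/2}P_V^\perp g',$$

with fresh standard Gaussian vectors $g,g'$. Here $SAv$ is determined by $Y$, $TY$ and $(A^*Y)^*v$, and $P_VA^*y$ by the earlier forward answers. An observer can therefore simulate the algorithm. It spends one sample $Cg$ on each forward query and one product $Ty$ on each adjoint query. So the hypothesis applies to the final space $W$.

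Given $C$, the seed and all answers, $Zx$ is a fixed vector plus $N^{-1/2}\|P_W^\perp x\|P_V^\perp g'$. Hence $\|\tilde x-Zx\|\ge\frac12\|P_W^\perp x\|$, except with probability at most $\mathbb P(\chi^2_{N-k}<N/4)$.

Now let $N\to\infty$. Then $Z^*Z\to I$ in probability. Thus $\|x^\dagger-Zx\|\to0$, and the norm $\|(AA^*)^{-(\mu+1)/2}b\|$ of the source element tends to $\|(C^*C)^{-\mu/2}x\|$. Also $\sigma_i(A)\le\|Z\|\sigma_i(C)$. So, with probability at least $\pi_0-o(1)$, the problem is admissible and the error is at least $\tau/3$. ∎

### 4.3 A family of hard problems

Let $0\le J\le m\le k$, and split $\mathbb R^n$ into blocks of dimensions $d_0\le\dots\le d_J$. For $1\le j\le J$, let $G_j\in\mathbb R^{d_j\times d_{j-1}}$ have independent $N(0,\omega_j)$ entries. Let $G$ be the block matrix with these independent matrices on its first subdiagonal and zeros elsewhere.

Let $r\in[0,1)$ and $\ell=1/(1-r^2)$. If $r>0$, identify the last block with $\mathbb C^d$, where $d_J=2d$, and let $O$ be an independent Haar unitary matrix on it. If $r=0$, all terms with $O$ are omitted. For numbers $\tau_0\ge\dots\ge\tau_J>0$ define

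$$D=\operatorname{diag}\Big(I,\dots,I,\frac{I-rO}{1-r}\Big),\qquad\Sigma=\operatorname{diag}(\tau_0I,\dots,\tau_JI),\qquad C=\Sigma(I-G)D.$$

Fix a vector $f_0\ne0$ in block $0$, and let $b=(\tau_0f_0,0,\dots,0)$ and $f_j=G_jf_{j-1}$. The blocks of $x=C^{-1}b$ are

$$x_j=f_j\quad(j<J),\qquad x_J=(1-r)(I-rO)^{-1}f_J.$$

The numbers $\varepsilon_j^2=\mathbb E\|f_j\|^2$ satisfy $\varepsilon_j^2=\omega_jd_j\varepsilon_{j-1}^2$. The idea is that the samples say little about each $G_j$, so that an observer can follow the chain $f_0,f_1,\dots$ by only one link per round. The unitary block slows it down after the end of the chain. If $J\ge1$, we assume

$$d_{J-1}\le k,\qquad\omega_jd_j\le\tfrac1{10}\ \ (1\le j\le J),\qquad\sum_{j=1}^J\Big(\frac{2j}{d_j}+10k\omega_j\Big)\le\frac12. \tag{4.3}$$

Since $\|f_J\|^2/\varepsilon_J^2$ is a product of independent variables $\chi^2_{d_j}/d_j$, this gives

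$$\mathbb E\|f_J\|^4=\varepsilon_J^4\prod_{j=1}^J(1+2/d_j)\le2\varepsilon_J^4. \tag{4.4}$$

We fix the seed of the observer and give it more information than the reduced experiment provides. Let $\Gamma$ and $\Gamma'$ be independent standard Gaussian matrices with $k$ columns, where $\Gamma'$ is supported on the last block. Because $(I-rO)(I-rO)^*=(1-r)^2I+r(I-O)(I-O)^*$, the samples can be realized as the columns of

$$\Sigma\Big[(I-G)\Gamma+\frac{\sqrt r}{1-r}(I-O)\Gamma'\Big].$$

We reveal $(I-G)\Gamma$, $\Gamma'$ and $O\Gamma'$ separately, and call this information $\mathcal F_0$. Round $t$ has two halves. With $u^t=\Sigma y_t$:

- The first half reveals all $G_j^*u_j^t$ and $O^*u_J^t$. These determine $z^t=C^*y_t$.
- The second half reveals all $G_jz_{j-1}^t$ and $Oz_J^t$. These determine $CC^*y_t$.

Let $\mathcal F_t$ be the information after the first half of round $t$.

**Lemma 4.3.** *Let $J\ge1$ and assume (4.3). Let the vector $\hat f$ and the matrix $\Phi$ be $\mathcal F_J$-measurable, and let $\Phi$ be the identity on a subspace of codimension at most $d_J/3$. Then $\mathbb E\|\Phi(f_J-\hat f)\|^2\ge\varepsilon_J^2/6$.*

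*Proof.* Put

$$U_j=\operatorname{span}\{u_j^t:t\le j\},\quad W_j=\operatorname{span}\{z_j^t:t\le j\},\quad\theta_j=\varepsilon_j^{-2}\,\mathbb E\|P_{W_j}^\perp f_j\|^2.$$

Then $\theta_0=1$ and $\theta_j\le1$.

Fix $j\ge1$. Condition on $O$, $\Gamma'$, all $G_i$ with $i\ne j$, and the block rows $\Gamma_0,\dots,\Gamma_{j-1}$ of $\Gamma$. This determines $f_{j-1}$. Condition further on $\Xi=(I-G)\Gamma$. The equations $\Gamma_i=\Xi_i+G_i\Gamma_{i-1}$ express $\Gamma_j,\dots,\Gamma_J$ as affine functions of $G_j$, and the likelihood of $G_j$ is proportional to $\exp(-\frac12\sum_{i\ge j}\|\Gamma_i\|_F^2)$. So $G_j$ is conditionally Gaussian, with precision form

$$H\mapsto\omega_j^{-1}\|H\|_F^2+\sum_{i=j}^J\|G_i\cdots G_{j+1}H\Gamma_{j-1}\|_F^2\le(\omega_j^{-1}+\Lambda_j)\|H\|_F^2,$$

where

$$\Lambda_j=\|\Gamma_{j-1}\|^2\sum_{i=j}^J\ \prod_{l=j+1}^i\|G_l\|^2.$$

The variable $\Lambda_j$ is independent of $f_{j-1}$, and $\mathbb E\Lambda_j\le10k$ by Lemma 2.3(i) and (4.3).

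The rest of $\mathcal F_j$ consists of adaptive linear observations of $G_j$, namely of $G_j^*$ on $U_j$ and of $G_j$ on $W_{j-1}$. The projection onto their common kernel is $H\mapsto P_{U_j}^\perp HP_{W_{j-1}}^\perp$. By Lemma 2.2(i), after conditioning on these as well, the covariance of $f_j=G_jf_{j-1}$ is at least

$$\frac{\omega_j\|P_{W_{j-1}}^\perp f_{j-1}\|^2}{1+\omega_j\Lambda_j}\,P_{U_j}^\perp.$$

The scalar factor is at least $\omega_j\|P_{W_{j-1}}^\perp f_{j-1}\|^2-\omega_j^2\Lambda_j\|f_{j-1}\|^2$. Its mean is therefore at least $\varepsilon_j^2(\theta_{j-1}-10k\omega_j)/d_j$.

Now let $\Phi$ and $\hat f$ be $\mathcal F_j$-measurable, with $\Phi$ the identity on a subspace of codimension at most $\nu\le d_j-j$. Then $\|\Phi P_{U_j}^\perp\|_F^2\ge d_j-j-\nu$, and so

$$\varepsilon_j^{-2}\,\mathbb E\|\Phi(f_j-\hat f)\|^2\ge\theta_{j-1}-10k\omega_j-\frac{j+\nu}{d_j}. \tag{4.5}$$

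Taking $\Phi=P_{W_j}^\perp$, $\hat f=0$ and $\nu=j$ gives $\theta_j\ge\theta_{j-1}-10k\omega_j-2j/d_j$. Sum over $j<J$, and apply (4.5) with $j=J$ and $\nu=d_J/3$. By (4.3), the right side is at least $1-\frac12-\frac13$. ∎

The next lemma shows that each further round removes only a fraction $O(1/\ell)$ of the variance of $x_J$, although the dimension need only be proportional to $k+\ell$.

**Lemma 4.4.** *Assume (4.3) if $J\ge1$. Let $\ell\ge5000(m-J+1)$ and $d\ge\max(18k,4\ell)$. Then*

$$\mathbb E\big\|x_J-\mathbb E[x_J\mid\mathcal F_m]\big\|^2\ge\frac{\varepsilon_J^2}{96\,\ell},\qquad\mathbb E\|x_J\|^4\le\frac{4\varepsilon_J^4}{\ell^2}.$$

*Proof.* Write $f=f_J$, $\varepsilon=\varepsilon_J$ and $R=(I-rO)^{-1}$. Traces and dimensions are complex in this proof. Put

$$K=R+R^*-I=\ell^{-1}R^*R=I+\sum_{j\ge1}r^j(O^j+O^{-j}).$$

For a fixed unit vector $v$, unitary invariance and Lemma 2.3(ii), (iii) give $\mathbb E|v^*O^jv|^2\le2/d$. Different powers are uncorrelated, since multiplying $O$ by a phase preserves its law. Hence $\mathbb E(v^*Kv)^2\le1+4\ell/d\le2$. As $f$ is independent of $O$, (4.4) gives

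$$\mathbb E(d^{-1}\operatorname{tr}K)^2\le2,\qquad\mathbb E(f^*Kf)^2\le4\varepsilon^4. \tag{4.6}$$

The second assertion follows, because $x_J=(1-r)Rf$ and $1/(2\ell)\le1-r\le1/\ell$.

*The conditional mean.* Let $\mathcal G_0$ be generated by $\mathcal F_J$, $G$ and $\Gamma$, so that $f$ is known. At most $2(m-J)$ further products with $O$ or $O^*$ determine $\mathcal F_m$. Let $\mathcal G_i$ include the first $i$ of them. Let $V_i$ be the corresponding space in Lemma 2.2(ii), which has dimension at most $k+2m\le d/6$. Put

$$T_i=OP_{V_i},\qquad R_i=(I-rT_i)^{-1},\qquad\phi_i=P_{V_i}^\perp R_if.$$

Given $\mathcal G_i$, the matrix $O$ has the law of $T_i+z(O-T_i)$ for each $|z|=1$. The mean value property in $z$ gives $\mathbb E[R\mid\mathcal G_i]=R_i$. Using $T_i^*T_i=P_{V_i}$ and $T_iT_i^*=P_{OV_i}$, we obtain

$$\begin{aligned}\mathbb E[K\mid\mathcal G_i]=R_i+R_i^*-I&=\ell^{-1}R_i^*R_i+r^2R_i^*P_{V_i}^\perp R_i\\&=\ell^{-1}R_iR_i^*+r^2R_iP_{OV_i}^\perp R_i^*.\end{aligned} \tag{4.7}$$

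*The initial variance.* The first line of (4.7) shows that $\mathbb E\|Rf-R_0f\|^2=\ell r^2\,\mathbb E\|\phi_0\|^2$. The matrix $\Phi=P_{V_0}^\perp R_0$ is $\mathcal F_J$-measurable and is the identity on $V_0^\perp$. If $J\ge1$, Lemma 4.3 gives $\mathbb E\|\phi_0\|^2\ge\varepsilon^2/6$. If $J=0$, unitary invariance of $(\Gamma',O)$ gives $\mathbb E\|\phi_0\|^2=\varepsilon^2\mathbb E\|\Phi\|_F^2/d\ge\varepsilon^2/6$. Since $r^2\ge\frac12$,

$$\mathbb E\|Rf-R_0f\|^2\ge\ell\varepsilon^2/12.$$

*The increments.* If a product is informative, then $T_{i+1}=T_i+v'v^*$ with unit vectors $v\perp V_i$ and $v'\perp OV_i$. Given $\mathcal G_i$, one of the two is fixed, and the other is uniform on the sphere of a space of dimension at least $d/2\ge9$. The Sherman–Morrison formula gives

$$R_{i+1}f-R_if=\frac{r\,(v^*\phi_i)\,R_iv'}{1-r\,v^*R_iv'}.$$

For $u\perp OV_i$, the vector $g=R_iu$ is the orthogonal sum $u+rT_ig$. Thus $\|g\|^2\le\|u\|^2+\|P_{V_i}g\|^2$, which means that $P_{V_i}^\perp R_iP_{OV_i}^\perp$ is a contraction. Whichever of $v,v'$ is random, Lemma 2.3(ii) therefore yields

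$$\mathbb E\big[|1-rv^*R_iv'|^{-4}\mid\mathcal G_i\big]\le32,$$

$$\mathbb E\big[|v^*\phi_i|^4\|R_iv'\|^4\mid\mathcal G_i\big]\le8d^{-2}\|\phi_i\|^4\|R_iP_{OV_i}^\perp\|_F^4.$$

By the Cauchy–Schwarz inequality and both lines of (4.7),

$$\begin{aligned}\mathbb E\big[\|R_{i+1}f-R_if\|^2\mid\mathcal G_i\big]&\le16r^2d^{-1}\|\phi_i\|^2\|R_iP_{OV_i}^\perp\|_F^2\\&\le32\,\mathbb E[f^*Kf\mid\mathcal G_i]\ \mathbb E[d^{-1}\operatorname{tr}K\mid\mathcal G_i].\end{aligned}$$

By (4.6), the mean of the right side is at most $96\varepsilon^2$. Martingale increments are orthogonal, so the variance of $Rf$ that remains at the end is at least

$$\varepsilon^2\big(\ell/12-192(m-J)\big)\ge\ell\varepsilon^2/24.$$

Conditioning on $\mathcal F_m$ alone leaves at least as much. Multiplying by $(1-r)^2\ge1/(4\ell^2)$ completes the proof. ∎

It remains to control the source condition.

**Lemma 4.5.** *If $\|G_j\|\le\frac12(\tau_j/\tau_{j-1})^{(\mu-2)_+}$ for $1\le j\le J$, then $\|(C^*C)^{-\mu/2}\Sigma^\mu\|\le2^\mu$.*

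*Proof.* For every real $\beta\le(\mu-2)_+$ we have $\|\Sigma^{-\beta}G\Sigma^\beta\|\le\frac12$. So $F_\beta=\Sigma^{-\beta}(I-G)^{-1}\Sigma^\beta$ has norm at most $2$. The matrix $D$ commutes with $\Sigma$, and $\|D^{-1}\|\le1$. Hence, for $0\le\beta\le(\mu-2)_+$,

$$\|\Sigma^{-\beta}(C^*C)^{-1}\Sigma^{\beta+2}\|=\|D^{-1}F_\beta F_{-\beta-2}^*(D^*)^{-1}\|\le4.$$

Write $\mu=\mu_0+2i$ with $0<\mu_0\le2$ and an integer $i\ge0$. The Cordes inequality [6] states that $\|X^tY^t\|\le\|XY\|^t$ for positive definite $X,Y$ and $t\in[0,1]$. With the case $\beta=0$, it gives $\|(C^*C)^{-\mu_0/2}\Sigma^{\mu_0}\|\le2^{\mu_0}$. Multiplying on the right by the $i$ matrices above with $\beta=\mu_0,\mu_0+2,\dots,\mu-2$ proves the claim. ∎

### 4.4 The lower bound

**Theorem 4.2.** *Let $a,\mu>0$. For all $0\le m\le k$ and $\delta\in[0,1]$,*

$$\mathcal E(k,m,\delta)\ge c\big(\delta^{\mu/(\mu+1)}+\psi(k,m)\big).$$

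*Proof.* The scalar problems $A=\delta^{1/(\mu+1)}$, $b=0$, $x^\dagger=\pm\delta^{\mu/(\mu+1)}$ give the classical first term. As $\mathcal E(k,m,\delta)\ge\mathcal E(k,m,0)$, it remains to treat $\delta=0$. For $m=0$, apply Lemma 4.2 with $C=b=1$. From now on let $m\ge1$.

*Step 1: parameters.* Let $j_0$ be a large integer depending only on $a$ and $\mu$. We distinguish two cases.

- **Case I:** $m\le m_k-j_0$. Put $J=J'=m$ and $r=0$, so that $\ell=1$.
- **Case II:** $m>m_k-j_0$. Put $h=1+(m-m_k)_+$, $J=(m_k-j_0h)_+$ and $J'=J-1$. Let $\ell=5000(j_0+1)h$ and $d_J=2d$, with $d=40000(j_0+1)k$.

In Case II we have $J\le m$, $m-J+1\le(j_0+1)h$ and $h\le2k$. So $\ell$ and $d$ meet the requirements of Lemma 4.4.

If $J\ge1$, put $d_0=\tau_0=\varepsilon_0=1$. With $\gamma=80\cdot4^{2s+1}$, define

$$d_j=\big\lceil\gamma\,2^{J-j}k^{1-\rho^j}\big\rceil,\qquad\tau_j=d_j^{-a},\qquad\varepsilon_j=2^{j-J}\tau_j^\mu\qquad(1\le j\le J').$$

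In both cases let $\tau_J=d_J^{-a}/\ell$ and $\varepsilon_J=\sqrt\ell\,\tau_J^\mu$; in Case I this agrees with the previous line. These choices determine $\|f_0\|=\varepsilon_0$ and $\omega_j=\varepsilon_j^2/(d_j\varepsilon_{j-1}^2)$. Since $\rho^m\ln k\le\rho^{-j_0}$ in Case II, in both cases

$$\tau_J^\mu\ge c\,\psi(k,m). \tag{4.8}$$

*Step 2: verification of (4.3).* Let $J\ge1$. By the definition of $m_k$, we have $k^{\rho^j}\ge\exp(\rho^{j+1-m_k})$. Moreover,

$$\frac{d_j}{d_{j-1}}\ge\tfrac14k^{(1-\rho)\rho^{j-1}}\quad(1\le j\le J'),\qquad d_{J'}\le4\gamma k^{1-\rho^{J'}}.$$

In Case II this gives $d_{J-1}/d_J\le4\gamma\exp(-\rho^{-j_0h})$, whereas $\ell\le10^4j_0h$. Recall also that $J'\le m_k-j_0$. Taking $j_0$ large therefore makes all ratios $d_j/d_{j-1}$ exceed any prescribed constant, and ensures

$$d_{J'}\le k,\qquad\sqrt{\ell_j}\,(d_{j-1}/d_j)^{a\min(\mu,2)}\le\tfrac1{12}\quad(1\le j\le J),$$

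where $\ell_J=\ell$ and $\ell_j=1$ for $j<J$. It follows that

$$\sqrt{\omega_jd_j}=\frac{\varepsilon_j}{\varepsilon_{j-1}}\le2\sqrt{\ell_j}\Big(\frac{\tau_j}{\tau_{j-1}}\Big)^{\mu}\le\frac16\Big(\frac{\tau_j}{\tau_{j-1}}\Big)^{(\mu-2)_+}. \tag{4.9}$$

In particular, $\omega_jd_j\le1/36$. For $j\le J'$, the identity $(2s+1)\rho=2s$ gives

$$k\omega_j\le4k\,d_{j-1}^{2s}\,d_j^{-2s-1}\le4^{2s+1}2^{j-J}/\gamma,$$

so that $\sum_{j\le J'}10k\omega_j\le\frac14$. In Case II, also $10k\omega_J\le10k/(36d_J)\le\frac18$. Finally, $\sum_j2j/d_j\le\frac18$ once the ratios $d_j/d_{j-1}$ are large. This proves (4.3).

*Step 3: the error is large.* We use Lemma 4.3 with $\Phi=I$ and (4.4) in Case I, and Lemma 4.4 in Case II. Both give

$$\mathbb E\big\|x_J-\mathbb E[x_J\mid\mathcal F_m]\big\|^2\ge\tau_J^{2\mu}/96,\qquad\mathbb E\|x_J\|^4\le4\tau_J^{4\mu}.$$

Let $x_J'$ be a conditionally independent copy of $x_J$ given $\mathcal F_m$. The Paley–Zygmund inequality, applied to $\|x_J-x_J'\|^2$, shows that $\|x_J-x_J'\|\ge\tau_J^\mu/10$ with probability at least $4\pi_0$, for an absolute constant $\pi_0>0$. Hence every $\mathcal F_m$-measurable vector is at distance at least $\tau_J^\mu/20$ from $x_J$ with probability at least $2\pi_0$.

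The vector $P_Wx$ is $\mathcal F_m$-measurable, because $W$ is spanned by the $z^t$ and $(z^t,x)=(y_t,b)$. Looking at its last block, we conclude that

$$\mathbb P\big(\|P_W^\perp x\|\ge\tau_J^\mu/20\big)\ge2\pi_0.$$

*Step 4: the problem is admissible.* By Lemma 2.3(i) and (4.9), the hypothesis of Lemma 4.5 fails with probability at most $\sum_{j\ge1}e^{-d_j/2}$. This is at most $\pi_0/2$ for large $j_0$. Next, $\mathbb E\|\Sigma^{-\mu}x\|^2\le1+\frac13+2<4$. So $\|\Sigma^{-\mu}x\|^2\le8/\pi_0$, except with probability $\pi_0/2$.

Outside these two events, Lemma 4.5 gives $\|(C^*C)^{-\mu/2}x\|\le2^\mu\sqrt{8/\pi_0}$. Moreover, since $GD=G$,

$$C=\operatorname{diag}(d_0^{-a}I,\dots,d_J^{-a}I)\cdot\big[\operatorname{diag}(I,\dots,I,\ell^{-1}I)(D-G)\big].$$

The bracket has norm at most $5$, as $(1+r)/(1-r)\le4\ell$ and $\|G\|\le\frac12$. An index $i$ in block $j$ satisfies $i\le2d_j$, so $\sigma_i(C)\le5\cdot2^ai^{-a}$.

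Thus $\mathbb P(\mathcal A)\ge1-\pi_0$ for a suitable constant $c_1$. Lemma 4.2, Step 3 and (4.8) finish the proof. ∎

**Remark 4.2.** The hard matrices have $O(k)$ rows and many more columns. Some condition of this kind is unavoidable, since $k$ forward products reveal a matrix with $k$ columns. The theorem concerns guarantees that are uniform in the discretization and use no structure beyond (2.1). Known symmetry of $A$, for example, would make the adjoint unnecessary.

## 5 Complexity and discussions

Let $N_\delta=\delta^{-1/(a(\mu+1))}$. This is the numerical rank, that is, the level at which the truncated SVD reaches the error $O(\delta^{\mu/(\mu+1)})$. We call budgets $k(\delta)\ge m(\delta)$ *sufficient* if $\mathcal E(k,m,\delta)=O(\delta^{\mu/(\mu+1)})$ as $\delta\to0$.

**Corollary 5.1.** *Let $a>1/2$ and $0<\mu\le2$.*

1. *No budget with $m=0$ is sufficient.*
2. *For fixed $m\ge1$, a budget is sufficient if and only if $k=\Omega\big(N_\delta^{1/(1-\rho^m)}\big)$.*
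3. *For $k=\Theta(N_\delta)$, a budget is sufficient if and only if*
$$m\ge\frac{\ln\ln(1/\delta)}{\ln\big(1+\frac1{2a\mu}\big)}-O(1).$$
4. *For $k=o(N_\delta)$, a budget is sufficient if and only if $m-m_k=\Omega\big((N_\delta/k)^a\big)$.*

*Proof.* By Theorems 4.1 and 4.2, a budget is sufficient exactly when

$$k^{1-\rho^m}(1+(m-m_k)_+)^{1/a}=\Omega(N_\delta).$$

Items 1, 2 and 4 follow at once. For $k=\Theta(N_\delta)$, the condition says that $\rho^m\ln k$ is bounded, which is item 3. ∎

Table 1 lists the orders for $a=2$ and $\mu=1$. This is the decay of the test problem `deriv2` used in [14]. The entries are computed from Corollary 5.1.

*Table 1. The least order of $k$ that gives the error $O(\delta^{1/2})$, for $a=2$ and $\mu=1$.*

| adjoint products $m$ | forward products $k$ |
|---|---|
| $0$ | impossible |
| $1$ | $\delta^{-5/4}$ |
| $2$ | $\delta^{-25/36}$ |
| $3$ | $\delta^{-125/244}$ |
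| $\ln\ln(1/\delta)/\ln(5/4)$ | $\delta^{-1/4}$ |
| $\delta^{-1/6}$ | $\delta^{-1/6}$ |

An RSVD of rank $N_\delta$ uses about $\delta^{-1/4}$ products of each kind here. Its adjoint products can thus be reduced to a doubly logarithmic number, with no change in the order of the error or of the forward cost.

At the other end, $m=k$ gives the order $\delta^{-1/((a+1)(\mu+1))}$. This is the known iteration count of conjugate gradients on the normal equations [9, Chapter 7]. By Theorem 4.2, no randomized method has a smaller order for the total number of products.

## 6 Conclusion

We have determined the minimax error of regularized inversion as a function of the noise level and the separate numbers of forward and adjoint products. It is attained by a range-preserving method, built from one forward sketch and a rapidly decreasing sequence of regularization parameters.

Three questions remain open. The lower bound holds for $a\le1/2$, but we have no matching algorithm there. For $\mu>2$, our bounds differ by the factor $\lceil\mu/2\rceil$ in $m$. Finally, the algorithm uses $a$ and $\mu$, and we have not given an a posteriori choice of its parameters.

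## Appendix A: Higher smoothness

Tikhonov regularization saturates at $\mu=2$. As usual, this is overcome by extrapolation in $\alpha$ [13].

**Theorem A.1.** *Let $a>1/2$, $\mu>2$ and $q=\lceil\mu/2\rceil$. For $0\le m\le k$ and $\delta\in[0,1]$,*

$$\mathcal E(k,m,\delta)\le c\big(\delta^{\mu/(\mu+1)}+\psi(k,\lfloor m/q\rfloor)\big).$$

*In particular, for $k=\Theta(N_\delta)$ the number of adjoint products needed is $\Theta(\log\log(1/\delta))$ for every $\mu>0$.*

*Proof.* Let $\varphi_1,\dots,\varphi_q$ be the Lagrange polynomials for the nodes $1,\dots,q$. Then

$$1-(\lambda+t)\sum_{l=1}^q\frac{\varphi_l(t/\beta)}{\lambda+l\beta}=\prod_{l=1}^q\frac{l\beta-t}{\lambda+l\beta},$$

since both sides are polynomials in $t$ of degree at most $q$ that agree at $t=\beta,\dots,q\beta$ and $t=-\lambda$. For $0\le t\le q\beta$, the product is at most $c(\beta/(\lambda+\beta))^q$ in modulus. As in Lemma 4.1, for positive $\beta\ge\alpha_*$ and $\alpha_*\le t\le q\beta$ we get

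$$\Big\|\xi_t-\sum_l\varphi_l(t/\beta)\xi_{l\beta}\Big\|_t+\Big\|x^\dagger-A^*\sum_l\varphi_l(0)\xi_{l\beta}\Big\|\le c\beta^{\mu/2}. \tag{A.1}$$

We may again assume that $k$ is large and $m\ge q$. Run Algorithm 1 with $q$ iterates $\xi^{j,1},\dots,\xi^{j,q}$ per level, and allow each sequence $\lfloor m'/q\rfloor$ steps. We maintain

$$\|\xi^{j,i}-\xi_{i\alpha_j}\|_{\alpha_j}\le2\alpha_j^{\mu/2},\qquad1\le i\le q, \tag{A.2}$$

which holds for $j=0$ with zero iterates.

At level $j$ and for $t=i\alpha_j$, start from $\sum_l\varphi_l(t/\alpha_{j-1})\xi^{j-1,l}$. This needs no new product. Since $\|\cdot\|_t\le\sqrt q\,\|\cdot\|_{\alpha_{j-1}}$, (A.1) and (A.2) bound its error in $\|\cdot\|_t$ by $c_2\alpha_{j-1}^{\mu/2}$, where $c_2\ge1$ depends only on $\mu$.

Choose $\kappa=k/(4c_0c_2)^2$. The bounds in (4.1) then gain the factor $1/c_2$, so one step (3.1) with parameter $t$ restores (A.2) in the first loop. At level $J_1+i'$ of the second loop, $c\,2^{i'}$ conjugate gradient steps do the same, by the standard convergence bound [11]. This changes $2^{J_2}$ only by a constant factor.

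At the last level, return $A^*\sum_l\varphi_l(0)\xi^{j,l}$, rescaled as before. Its error is at most $c\alpha_j^{\mu/2}$ by (A.1) and (A.2). We conclude as in Theorem 4.1. The last assertion follows by taking $m=qm_k$ and comparing with Theorem 4.2. ∎

## References

Standard facts on Gaussian matrices are taken from [1].

[1] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[2] N. Boullé, D. Halikias, S. E. Otto and A. Townsend, Operator learning without the adjoint, arXiv:2401.17739, 2024.

[3] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, The gradient complexity of linear regression, COLT, 2020.

[4] N. Cesa-Bianchi, O. Dekel and O. Shamir, Online learning with switching costs and other adaptive adversaries, NIPS, 2013.

[5] C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer and J. Urschel, A new angle on matrix-vector complexity, arXiv:2611.31955, 2026.

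[6] H. O. Cordes, *Spectral Theory of Linear Differential Operators and Comparison Algebras*, Cambridge University Press, 1987.

[7] M. Dereziński, E. N. Epperly and R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842, 2026.

[8] P. Diaconis and S. N. Evans, Linear functionals of eigenvalues of random matrices, Trans. Amer. Math. Soc. 353 (2001).

[9] H. W. Engl, M. Hanke and A. Neubauer, *Regularization of Inverse Problems*, Kluwer, 1996.

[10] A. Frommer and P. Maass, Fast CG-based methods for Tikhonov–Phillips regularization, SIAM J. Sci. Comput. 20 (1999).

[11] A. Greenbaum, *Iterative Methods for Solving Linear Systems*, SIAM, 1997.

[12] D. Halikias, M. E. Hochstenbach and A. Townsend, Transpose-free linear algebra, arXiv:2606.01335, 2026.

[13] U. Hämarik, R. Palm and T. Raus, Use of extrapolation in regularization methods, J. Inverse Ill-Posed Probl. 15 (2007).

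[14] K. Ito and B. Jin, Regularized linear inversion with randomized singular value decomposition, arXiv:1909.01947, 2019.

[15] V. Koltchinskii and K. Lounici, Concentration inequalities and moment bounds for sample covariance operators, Bernoulli 23 (2017).

[16] J. Lacotte and M. Pilanci, Adaptive and oblivious randomized subspace methods for high-dimensional optimization: sharp analysis and lower bounds, arXiv:2012.07054, 2020.

[17] A. S. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity 8 (1992).

[18] N. Nisan and A. Wigderson, Rounds in communication complexity revisited, SIAM J. Comput. 22 (1993).

[19] M. Pilanci and M. J. Wainwright, Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares, J. Mach. Learn. Res. 17 (2016).

[20] O. Shamir, A simple complexity lower bound for solving $Ax=b$, arXiv:2609.10874, 2026.

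[21] M. Simchowitz, A. El Alaoui and B. Recht, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, STOC, 2018.

[22] J. Wang, J. D. Lee, M. Mahdavi, M. Kolar and N. Srebro, Sketching meets random projection in the dual: a provable recovery algorithm for big and high-dimensional data, Electron. J. Stat. 11 (2017).

[23] L. Zhang, M. Mahdavi, R. Jin, T. Yang and S. Zhu, Random projections for classification: a recovery approach, IEEE Trans. Inform. Theory 60 (2014).
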